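# Optimal Sample Complexity Trade-offs for Conditional Independence Testing with Unpaired Marginal Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study conditional independence testing when $N$ samples of a discrete distribution $P_{ABC}$ are supplemented by unpaired samples of its marginals $P_{AB}$ and $P_{BC}$. Without such samples, the problem was settled up to polylogarithmic factors by (Canonne et al., STOC 2018) and (Seyfried et al., COLT 2025 and 2026). Most of their hard instances hide the dependence behind unknown marginals. We determine how far marginal samples reduce the cost, for all alphabet sizes $d_A,d_B,d_C\ge2$ and all thresholds $\varepsilon$ below an absolute constant.

In $\ell_1$ and squared Hellinger distance, our upper and lower bounds match up to constant factors if at most one marginal is sampled. If both are sampled, the same holds outside a window of polylogarithmic width. Inside it, the bounds match up to $O(\log^6 d_B)$, and we show that some exception of this kind is necessary. For conditional mutual information, the bounds match up to logarithmic factors.

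For example, let $A$ and $C$ be binary and $\varepsilon$ constant. Given $U$ samples of $P_{BC}$, with $d_B^{6/7}\le U\le d_B$, exactly $\Theta(d_B^3/U^{5/2})$ complete samples are needed. All lower bounds hold even if one hidden bit explains the dependence.

**Keywords:** Conditional Independence Testing, Distribution Testing, Sample Complexity, Unlabeled Data

## 1. Introduction

Distribution testing asks how many samples are needed to decide whether an unknown distribution has a given property. In *conditional independence testing*, the task is to decide whether $P_{ABC}$ equals $P_{A|B}P_BP_{C|B}$ or is $\varepsilon$-far from it.

Complete observations $(a,b,c)$ are often much more expensive than partial ones. For instance, $A$ may be a costly outcome, while a treatment $C$ and covariates $B$ are recorded routinely. This is a standard justification for the *model-X* assumption that $P_{C|B}$ is known (Candès et al. (2018); Berrett et al. (2020)). Samples of $(A,B)$ and of $(B,C)$ can never reveal conditional dependence by themselves. We determine how many complete observations they can replace.

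**Prior work:** With complete observations only, the sample complexity is known in $\ell_1$ distance and in conditional mutual information (CMI).

**Theorem 1 (Canonne et al. (2018); Seyfried et al. (2025, 2026))** *Let $d_A\ge d_C$. Up to polylogarithmic factors, the sample complexity in $\ell_1$ distance is*

$$\max\Bigg\{\underbrace{\frac{(d_Ad_Bd_C)^{1/2}}{\varepsilon^2},\ \frac{(d_Ad_B)^{2/3}d_C^{1/3}}{\varepsilon^{4/3}}}_{\text{Regime I}},\ \underbrace{\frac{d_B^{3/4}(d_Ad_C)^{1/2}}{\varepsilon}}_{\text{Regime II}},\ \underbrace{\min\Big\{\frac{d_B^{7/8}(d_Ad_C)^{1/4}}{\varepsilon},\frac{d_B^{6/7}(d_Ad_C)^{2/7}}{\varepsilon^{8/7}}\Big\}}_{\text{Regime III}}\Bigg\}.$$

*For CMI, Regime I is replaced by $\min\{(d_Ad_B)^{3/4}d_C^{1/4}/\varepsilon,\ (d_Ad_B)^{2/3}d_C^{1/3}/\varepsilon^{4/3}\}$.*

Our starting point is the work of Seyfried et al. (2026), who proved the general lower bounds in Regimes II and III. Their instances conceal informative collisions among collisions of heavy symbols. Whether a symbol is heavy is a property of $P_{AB}$ or $P_{BC}$, so marginal samples erode this concealment.

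Trade-offs between two sample sizes are known for closeness testing (Bhattacharya and Valiant (2015); Diakonikolas and Kane (2016)). For unconditional independence, Aliakbarpour et al. (2026) study testers that receive predictions, and Svetlichnyy (2026) removes the logarithmic factors in Hellinger distance. We know of no earlier characterization of the value of marginal samples for conditional independence.

**Our Results:** The tester receives $N$ triples, $U_A$ pairs $(a,b)$ and $U_C$ pairs $(b,c)$. An infinite budget means that the marginal is known. Write $[x]_a^b=\min\{b,\max\{a,x\}\}$, and set

$$M_A=N+U_A,\qquad M_C=N+U_C,\qquad M=\max\{M_A,M_C\},$$

$$F_A=\Big[\frac{M_A}{d_B}\Big]_1^{d_A},\qquad F_C=\Big[\frac{M_C}{d_B}\Big]_1^{d_C},\qquad w^*=\max\Big\{\frac{d_Ad_B}{M_A},\frac{d_Bd_C}{M_C}\Big\},\qquad \mu=\frac{\varepsilon M}{d_B}.$$

Let $w=1$ for the $\ell_1$ distance, and $w=[w^*]_\varepsilon^1$ for the squared Hellinger distance $D_H^2$. The trade-off is described by two rates:

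$$R_2=\frac{w\,d_B^{1/2}d_Ad_C}{\varepsilon^2\sqrt{F_AF_C}},\qquad\qquad R_4=\frac{d_B^3\,d_Ad_C\,\min\{d_B,M\}^{1/2}}{\varepsilon^4M^3}.$$

**Result 1 (Optimal trade-off)** *There are absolute constants $c,C,\varepsilon_0>0$ such that the following holds in $\ell_1$ and in $D_H^2$, for all $d_A,d_B,d_C\ge2$, $0<\varepsilon\le\varepsilon_0$, $N\ge1$ and $0\le U_A,U_C\le\infty$.*

*(a) If $N\ge C\max\{R_2,R_4\}$, a tester exists.*

*(b) If $N\le cR_2$, no tester exists.*

*(c) If $N\le cR_4$, no tester exists, provided that $\min\{U_A,U_C\}=0$ or $\mu\notin(c/\log^2d_B,\,1)$.*

*In the range excluded from (c), $R_4=O(R_2\log^6d_B)$. Parts (b) and (c) hold even under the promise that every $P_{AC|b}$ is a mixture of two product distributions.*

For $U_A=U_C=0$, solving $N\asymp\max\{R_2,R_4\}$ returns the rates of Theorem 1, now without logarithmic losses in $\ell_1$ and $D_H^2$. Regimes I and II both come from $R_2$, and Regime III comes from $R_4$. Where $R_4$ determines the complexity, marginal samples are especially valuable: the number of triples falls as $M^{-5/2}$ or $M^{-3}$. Table 1 gives three examples.

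| Setting | $U=0$ | Intermediate $U$ | All larger $U$ |
|---|---|---|---|
| $d_A=d_C=2$, $U$ pairs from one marginal | $d_B^{6/7}$ | $d_B^3/U^{5/2}$ for $d_B^{6/7}\le U\le d_B$ | $d_B^{1/2}$ |
| All sizes $d$, $U$ pairs from one marginal | $d^{7/4}$ | $d^{7/3}/U^{1/3}$ for $d^{7/4}\le U\le d^2$ | $d^{5/3}$ |
| All sizes $d$, $U$ pairs from each marginal | $d^{7/4}$ | $d^{7/2}/U$ for $d^{7/4}\le U\le d^2$ | $d^{3/2}$ |

Table 1: The optimal number of triples, up to constant factors, for a small constant $\varepsilon$.

The next two statements assume $d_A,d_B,d_C\ge2$ and $\varepsilon\le\varepsilon_0$.

**Corollary 2 (CMI testing)** *The lower bounds for $D_H^2$ in Result 1 also hold for CMI. The upper bound holds for CMI after replacing $\varepsilon$ by $\Omega(\varepsilon/\log(\min\{d_A,d_C\}/\varepsilon))$.*

**Corollary 3 (A known marginal)** *Let $U_A=0$. For every $U_C\ge d_B\max\{d_C,1/\varepsilon\}$, including $U_C=\infty$, the optimal number of triples in $\ell_1$ distance is*

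$$\Theta\left(\max\left\{\frac{(d_Ad_Bd_C)^{1/2}}{\varepsilon^2},\ \min\left\{\frac{(d_Ad_B)^{2/3}d_C^{1/3}}{\varepsilon^{4/3}},\frac{d_A(d_Bd_C)^{1/2}}{\varepsilon^2}\right\}\right\}\right).$$

Thus the full benefit of knowing $P_{BC}$ is available with far fewer pairs than the $\Theta(d_Bd_C/\varepsilon^2)$ needed to learn it to accuracy $\varepsilon$. Finally, the proviso in Result 1(c) cannot simply be dropped.

**Proposition 4** *Let $d_A=d_C=2$, fix $\varepsilon\le\varepsilon_0$ and $g\ge1$, and let $U_A=U_C=\lceil d_B/g\rceil$. For all sufficiently large $d_B$, $O(\sqrt{gd_B}/\varepsilon^2)$ triples suffice in $\ell_1$ and $D_H^2$, with an absolute implied constant. For these budgets, $R_4\asymp g^{5/2}\sqrt{d_B}/\varepsilon^4$.*

**Organization of the paper:** Section 2 defines the problem. Section 3 describes the two lower bound constructions and the tester. Appendix A contains preliminaries and proves the corollaries. Appendices B, C and D prove parts (b), (c) and (a) of Result 1, and Appendix E proves Proposition 4.

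## 2. Formal Problem Definitions and Notations

Let $P=P_{ABC}$ be a distribution on alphabets of sizes $d_A,d_B,d_C$, and let $Q=P_{A|B}P_BP_{C|B}$.

**Problem 1 (Conditional independence testing with marginal samples)** *A tester receives three independent i.i.d. samples: $N$ triples from $P_{ABC}$, $U_A$ pairs from $P_{AB}$ and $U_C$ pairs from $P_{BC}$. With probability at least $2/3$, it must accept if $P=Q$ and reject if $\Delta(P,Q)\ge\varepsilon$.*

The distance $\Delta$ is $\|P-Q\|_1$, or $D_H^2(P,Q)=\frac12\sum_x(\sqrt{p_x}-\sqrt{q_x})^2$, or the CMI $I(A:C|B)=\sum_xp_x\log(p_x/q_x)$.

**General Notation:** We call a value $b$ a *stratum* and $P_{AC|b}$ its *table*. Marginal masses are written $p_b,p_{ab},p_{bc}$, and strata of mass zero are ignored. We put $D=d_Ad_C$ and $\delta_x=p_x-q_x$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and logarithms are natural. We often use

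$$2D_H^2(P,Q)\le\sum_x\frac{\delta_x^2}{p_x+q_x}\le\|P-Q\|_1.\tag{1}$$

**Lower Bounds via Two Priors:** We construct two random distributions, indexed by $X\in\{0,1\}$. For $X=0$ the distribution is conditionally independent. For $X=1$ it is $\varepsilon$-far with probability at least $0.9$. If the two laws of the data are within total variation distance $0.1$, no tester exists.

Both constructions use doubled alphabets,

$$a=(i,\sigma)\in[d_A]\times\{\pm1\},\qquad c=(j,\tau)\in[d_C]\times\{\pm1\}.$$

We call $i$ the *row* and $j$ the *column*. To return to $d_A$ symbols, keep the symbols $(i,+1)$ with $i\ge2$ and merge all others into one. Do the same for $C$.

Merging preserves conditional independence and mixtures of two products, and cannot make the data more informative. It leaves $p_x$ and $q_x$ unchanged on the *retained* cells $((i,+1),b,(j,+1))$ with $i,j\ge2$. Each stratum has at least $D/4$ retained cells. We therefore prove indistinguishability before merging, and use only retained cells to prove farness.

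In both constructions, $n=d_B-1$ strata are random, and the last stratum has a fixed product table.

## 3. Overview of Techniques

### 3.1. Overview of Lower Bounds for Regimes I and II

As in Canonne et al. (2018) and Seyfried et al. (2026), we hide the dependence behind heavy rows and heavy columns. We draw the heavy mass from a Dirichlet prior. Each table is then exactly normalized, and the posteriors of the row and column distributions are independent.

#### 3.1.1. Construction of Hard Instances

A *side* of size $d$ is a random distribution on $[d]$ of one of two types.

- A *plain* side is uniform. We give it the parameters $x=1$ and $\theta=d$.
- A *masked* side has parameters $x\in(0,1/2]$ and $\theta\in[1,d]$. Draw independent bits $e_2,\dots,e_d$ of mean $1/100$. Draw $\Pi$ from the Dirichlet distribution with parameters $\beta_1=\theta$ and $\beta_i=e_i\theta/d$ for $i\ge2$, so that $\Pi(i)=0$ if $e_i=0$. The side is $x\,\mathrm{Unif}[d]+(1-x)\Pi$.

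Each random stratum has mass $w_0/n$, and the last stratum has mass $1-w_0$. Independently in each random stratum, draw a row side $\alpha$ with parameters $(x_A,\theta_A)$, a column side $\gamma$ with parameters $(x_C,\theta_C)$, and uniform signs $u_i,v_j$. For a strength $\eta\in(0,1]$, set

$$P_{AC|b}\big((i,\sigma),(j,\tau)\big)=\frac14\Big(\alpha(i)\gamma(j)+X\eta\,\frac{x_Ax_C}{D}\,u_iv_j\sigma\tau\Big).\tag{2}$$

The marginals do not depend on $X$. For $X=1$, the table is the average of the two product distributions

$$\tfrac12\big(\alpha(i)\pm\sqrt\eta\,x_Au_i\sigma/d_A\big)\cdot\tfrac12\big(\gamma(j)\pm\sqrt\eta\,x_Cv_j\tau/d_C\big).$$

#### 3.1.2. Bounding the $\chi^2$-Divergence

The signs $\sigma\tau$ give an orthogonal expansion of the likelihood ratio. The squared norm of each term is a row factor times a column factor. As long as a side is observed $O(\theta)$ times per stratum, its factor is of order $x^4\theta/d^2$ per pair of triples. The total divergence is therefore governed by

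$$\frac{N^2w_0^2\eta^4}{n}\cdot\frac{x_A^4\theta_A}{d_A^2}\cdot\frac{x_C^4\theta_C}{d_C^2}.\tag{3}$$

We take $\theta_A=F_A$ and $\theta_C=F_C$, and choose the other parameters so that (3) is $O(N^2/R_2^2)$.

**Remark 5** The Regime II instance of Seyfried et al. (2026) changes each light cell by a relative amount $O(\varepsilon)$. This gives squared Hellinger distance $O(\varepsilon^2)$, so their Lemma 31 appears to require a modified instance. For the masked sides we instead use a constant relative change on mass $\Theta(\varepsilon)$, which confirms the bound they state.

### 3.2. Overview of Lower Bounds for Regime III

Here most strata are rarely observed. We use two ideas from earlier work. Canonne et al. (2018) match moments up to order three and add dummy strata. Seyfried et al. (2026) add product tables that cancel every pattern without both a repeated row and a repeated column, and give each dummy a heavy row and a heavy column.

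#### 3.2.1. Construction of Hard Instances

With fresh uniform signs $u_i,v_j$ in each stratum, consider the tables

$$T(s,t,y)=\frac{1+s\,u_i\sigma+t\,v_j\tau+y\,u_iv_j\sigma\tau}{4D}.$$

The table $T_{s,t}:=T(s,t,st)$ is a product. Let $h=1/4$.

If only one marginal is sampled, it suffices to compare $\{T(h,h,0),T_{0,0}\}$ with $\{T_{h,0},T_{0,h}\}$. The first unmatched moment is $s^2t^2$, and observing it requires two triples from one stratum.

If both marginals are sampled, this instance fails: two pairs of each kind reveal $s^2t^2$ without any triple. The instance of Seyfried et al. (2026) has the same weakness. We need to cancel patterns with at most one triple *up to logarithmic order*. For this we let the masses of the strata vary.

Write $\langle\cdot\rangle$ for a point mass, and let $T_\pm=T(h,h,h^2(1\pm\vartheta))$. On pairs (rescaled stratum mass, table), define the signed measure

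$$\Gamma=\omega^+\otimes\langle T_-\rangle+\omega^-\otimes\langle T_+\rangle-|\omega|\otimes\langle T_{h,h}\rangle+\omega'\otimes\big(\langle T_{h,h}\rangle-\langle T_{h,0}\rangle-\langle T_{0,h}\rangle+\langle T_{0,0}\rangle\big).\tag{4}$$

The signed measures $\omega=\omega^+-\omega^-$ and $\omega'$ on $[0,1]$, and the number $\vartheta\in[0.9,1]$, are chosen in Appendix C. The negative part of $\Gamma$ contains only product tables and is used for $X=0$. The positive part is used for $X=1$.

#### 3.2.2. Bounding the $\chi^2$-Divergence

The second and third moments of $\omega$ and $\omega'$ cancel all patterns with at most three samples. Their moments of orders $4,\dots,O(\log d_B)$ vanish, which cancels the patterns of those sizes with at most one triple. This step uses Chebyshev polynomials, in the spirit of Wu and Yang (2019).

Apart from a negligible tail, every remaining pattern contains two triples. This gains a factor $(N/M)^2$ and gives total divergence $O(N^2/R_4^2)$.

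### 3.3. Overview of the Tester

Following Seyfried et al. (2025), we match a triple $(a,b,c)$ with a sample $(b,c')$ from the same stratum, and compare $(a,c)$ with $(a,c')$. We take a weighted inner product of two independent copies of the resulting count differences.

The weights are computed from marginal samples. They extend the flattening of Diakonikolas and Kane (2016) and the add-one weights of Svetlichnyy (2026). One choice of weights handles strata of mass below $1/M$, and another handles the rest.

## Conclusion

Two rates describe how far unpaired marginal samples reduce the cost of conditional independence testing. In $\ell_1$ and $D_H^2$ they are tight up to constants, except when both marginals are sampled and $M$ is slightly below $d_B/\varepsilon$. We have not determined the exact rate in that window, or the exact logarithmic factors for CMI. It would also be interesting to allow samples of $P_B$ or $P_{AC}$.

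## Appendix A. Extended Preliminaries

Both rates are non-increasing in $M_A$ and $M_C$. They change by constant factors when these budgets do.

**Lemma 6** *We have $R_2\ge\sqrt{d_BD}/\varepsilon$ and $R_4\le R_2\max\{1,\mu^{-3}\}$.*

**Proof** The first bound follows from $w\ge\varepsilon$ and $F_AF_C\le D$. For the second, note that $R_4\le\sqrt{d_B}D/(\varepsilon\mu^3)$. So it suffices to show that

$$R_2\ge\frac{\sqrt{d_B}\,D}{\varepsilon\max\{1,\mu\}}.$$

If $w=1$, this follows from $F_A,F_C\le\max\{1,\mu/\varepsilon\}$. If $w<1$, it follows from $F_AF_C\le D$ and $w\ge w^*\ge d_B\sqrt D/M$. ∎

In particular, $R_4=O(R_2\log^6d_B)$ in the range excluded from Result 1(c). The next inequality is a conditional, classical version of a bound of Flammia and O'Donnell (2024).

**Lemma 7** *Let $H=2D_H^2(P,Q)>0$ and $d=\min\{d_A,d_C\}$. Then $H\le I(A:C|B)\le H(9+4\log(d/H))$.*

**Proof** The first inequality is standard. For the second, write $I(A:C|B)=\sum_xq_xf(p_x/q_x)$, where $f(r)=r\log r-r+1$.

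For $t\le2$, the bound $\log t\le t-1$ gives $f(t^2)\le(t-1)^2(2t+1)\le5(t-1)^2$. For $t>2$, we have $f(t^2)\le4(t-1)^2\log t^2$. Hence, with $h_x=(\sqrt{p_x}-\sqrt{q_x})^2$,

$$I(A:C|B)\le5H+4\sum_{p_x>q_x}h_x\log(p_x/q_x).$$

Apply $\log r\le\log(d/H)+rH/d$, and note that $H\le d$ and that $h_x\le p_x$ in this sum. The claim now follows from

$$\sum_x\frac{p_x^2}{q_x}=\sum_bp_b\sum_{a,c}P(a|b,c)P(c|a,b)\le d.\qquad∎$$

Corollary 2 follows from Lemma 7 and Result 1.

For Corollary 3, the assumption gives $F_C=d_C$ and $\mu\ge1$, so $R_4\le R_2$. The threshold is thus determined by $N\sqrt{F_A}\asymp d_A\sqrt{d_Bd_C}/\varepsilon^2$, where $F_A=\min\{d_A,\max\{1,N/d_B\}\}$. Solving for $N$ gives the stated formula.

## Appendix B. Lower Bound Proof of Regimes I and II

We prove Result 1(b) using the construction of Section 3.1.1.

### B.1. The Posterior of a Masked Side

Let $i_1,\dots,i_m$ be i.i.d. draws from a side. Each draw is *light* (uniform) with probability $x$, and otherwise *heavy* (drawn from $\Pi$). For $S\subseteq[m]$, define

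$$g(S)=\Pr[\text{all draws in }S\text{ are light}\mid i_1,\dots,i_m].$$

**Lemma 8** *For a masked side, if the draws in $S$ take $t$ distinct values, then*

$$g(S)\le\left(\frac{100\,d(\theta+m)}{\theta^2}\right)^{t}\left(\frac{2x(2\theta+m)}{d}\right)^{|S|}.$$

**Proof** It suffices to prove the bound after also conditioning on which draws outside $S$ are heavy. Let $\mathbf h$ list the values of those heavy draws. Let $J(\cdot)$ be the probability, averaged over the prior, that i.i.d. draws from $\Pi$ produce a given list. Comparing "all of $S$ is light" with "all of $S$ is heavy" bounds the posterior probability by

$$\frac{(x/d)^{|S|}\,J(\mathbf h)}{(1-x)^{|S|}\,J(\mathbf h,i_S)}.\tag{5}$$

Write $\beta^{(l)}=\beta(\beta+1)\cdots(\beta+l-1)$. Given $e$, a list of length $l$ with counts $n_i$ has probability

$$J_e=\prod_i\beta_i^{(n_i)}\Big/\Big(\sum_i\beta_i\Big)^{(l)}.$$

Obtain $e'$ from $e$ by setting $e_i=1$ for every $i\ge2$ that occurs in $i_S$. Each such change does not decrease the numerator, and raises $\sum_i\beta_i\in[\theta,2\theta]$ by at most $1$. Since $\beta^{(l)}/(\beta+1)^{(l)}=\beta/(\beta+l)$, we get

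$$J_{e'}(\mathbf h)\ge\Big(\frac{\theta}{\theta+m}\Big)^tJ_e(\mathbf h).$$

Now append $i_S$ to $\mathbf h$ one entry at a time. Under $e'$, the first occurrence of a value in $i_S$ multiplies the probability by at least $(\theta/d)/(2\theta+m)$. Each later occurrence multiplies it by at least $1/(2\theta+m)$.

Finally, $e'$ has the law of $e$ conditioned on an event of probability at least $100^{-t}$. Therefore

$$J(\mathbf h,i_S)\ge100^{-t}\,\mathbb E\,J_{e'}(\mathbf h,i_S)\ge\left(\frac{\theta^2}{100\,d(\theta+m)}\right)^t\frac{J(\mathbf h)}{(2\theta+m)^{|S|}}.$$

Insert this into (5) and use $1-x\ge1/2$. ∎

Call a sequence *even* if every value occurs in it an even number of times. Put $G(S)=g(S)\mathbb 1[i_S\text{ is even}]$. This vanishes if $|S|$ is odd.

**Lemma 9** *If $|S|=2t$, then $\mathbb E\,G(S)^2\le(2t-1)!!\,\xi^t$. Here $\xi=1/d$ for a plain side, and $\xi=1600\,x^4(\theta+m)^3/(\theta^2d^2)$ for a masked side.*

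**Proof** By the definition of $g$,

$$\mathbb E\,G(S)^2=\mathbb E\big[g(S)\,\mathbb 1[i_S\text{ is even and all of }S\text{ is light}]\big].$$

Pairing equal entries shows that there are at most $(2t-1)!!\,d^t$ even sequences of length $2t$. Each occurs, with all draws light, with probability $(x/d)^{2t}$. For a plain side, use $g=1$. For a masked side, use Lemma 8: an even sequence has at most $t$ distinct values, and the first base in that lemma exceeds $1$. ∎

### B.2. Bounding the $\chi^2$-Divergence

The distribution $P_B$ is fixed, so we may condition on the $B$-coordinates of all samples. The strata are then independent. If a side is plain, the corresponding marginal is fixed and its pairs carry no information. This also covers an infinite budget on that side.

Consider a stratum with $k$ triples, $m_A$ observations of $A$ and $m_C$ observations of $C$, where the triples count towards both. Given $\alpha,\gamma,u,v$, the likelihood ratio of $X=1$ to $X=0$ is

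$$\prod_{l=1}^k\left(1+\eta\,\sigma_l\tau_l\,u_{i_l}v_{j_l}\,\frac{x_A/d_A}{\alpha(i_l)}\,\frac{x_C/d_C}{\gamma(j_l)}\right).$$

The two fractions are the conditional probabilities that the row and the column of triple $l$ are light.

The likelihood ratio $\mathcal L_b$ of the two mixtures is the average of this product over $u,v$ and over the null posterior of $(\alpha,\gamma)$. Under the null, the row sequence, the column sequence and the signs are independent. Hence

$$\mathcal L_b=\sum_{S\subseteq[k]}\eta^{|S|}G_A(S)G_C(S)\prod_{l\in S}\sigma_l\tau_l,$$

and the terms of this sum are orthogonal under the null.

Let $\zeta_b=k(k-1)\eta^4\xi_A\xi_C$. Lemma 9 and $((2t-1)!!)^2\le(2t)!$ give

$$\mathbb E\,\mathcal L_b^2\le\sum_{t\ge0}\binom{k}{2t}(2t)!\,(\eta^4\xi_A\xi_C)^t\le\sum_{t\ge0}\zeta_b^t.$$

If $\zeta:=\sum_b\zeta_b<1$, the conditional $\chi^2$-divergence of the whole sample is therefore at most $\zeta/(1-\zeta)$.

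Assume that each masked side $V\in\{A,C\}$ satisfies

$$w_0M_V/d_B\le\theta_V.\tag{6}$$

Put $p=w_0/n$, so that $\mathbb E\,k(k-1)\le N^2p^2$. After biasing by $k(k-1)$, the count $m_V$ has law $2+\mathrm{Bin}(M_V-2,p)$. By (6), $\theta_V+m_V$ then has sixth moment $O(\theta_V^6)$. The Cauchy–Schwarz inequality shows that $\mathbb E\,\zeta$ is at most a constant times (3).

By Markov's inequality, the two laws of the data are within total variation distance $0.1$ whenever (3) is below a small absolute constant.

### B.3. Farness and Choice of Parameters

Call a retained cell *clean* if $\alpha(i)=x_A/d_A$ and $\gamma(j)=x_C/d_C$. Each retained cell is clean with probability at least $0.98$. So with probability at least $0.96$, there are at least $nD/8$ clean cells.

For $X=1$, a clean cell has $q_x=w_0x_Ax_C/(4nD)$ and $p_x=(1\pm\eta)q_x$. Since $(\sqrt{1\pm\eta}-1)^2\ge\eta^2/6$,

$$\|P-Q\|_1\ge\frac{w_0\eta\,x_Ax_C}{32},\qquad D_H^2(P,Q)\ge\frac{w_0\eta^2x_Ax_C}{384}.\tag{7}$$

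Let $C_0=768$, and assume $\varepsilon\le1/(2C_0)$.

*Case 1: $2C_0\varepsilon\le w\le w^*$.* By symmetry, assume $w^*=d_Ad_B/M_A$. Take $w_0=w$ and $\eta=1$, and choose the sides as follows.

- The row side is masked, with $\theta_A=F_A$ and $x_A=C_0\varepsilon/w$.
- The column side is plain if $M_C\ge d_Bd_C$. Otherwise it is masked, with $\theta_C=F_C$ and $x_C=1/2$.

On each masked side, $wM_V/d_B\le\min\{d_V,M_V/d_B\}\le F_V$, so (6) holds. By (7), both distances are at least $\varepsilon$. The quantity (3) is

$$O\left(\frac{N^2\varepsilon^4F_AF_C}{w^2d_BD^2}\right)=O(N^2/R_2^2).$$

*Case 2: otherwise.* Either the distance is $\ell_1$ and $w^*<1$, or it is $D_H^2$ and $w<2C_0\varepsilon$. In both situations, $F_A=d_A$ and $F_C=d_C$.

Use two plain sides and $w_0=1$. Take $\eta=C_0\varepsilon$ for $\ell_1$, and $\eta^2=C_0\varepsilon$ for $D_H^2$. Farness follows from (7), and (3) equals $N^2\eta^4/(nD)=O(N^2/R_2^2)$.

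This proves Result 1(b). ∎

## Appendix C. Lower Bound Proof of Regime III

We first reduce the range of parameters. Let $c_2>0$ be a small constant and $n_0$ a large one.

- If $\mu\ge c_2$, then $R_4=O(R_2)$ by Lemma 6, and part (b) applies.
- If $\mu<c_2$ and $d_B\le n_0$, then $N\le M=\mu d_B/\varepsilon\le c_2\sqrt{n_0}\,R_2$. Part (b) applies again, once $c_2$ is small enough in terms of $n_0$.

So we may assume that $d_B>n_0$ and, by symmetry, that one of the following holds.

- *One-sided case:* $U_A=0$ and $\mu<c_2$. Put $\iota=0$.
- *Two-sided case:* $\mu\le c/\log^2d_B$. Put $\iota=1$.

### C.1. Construction of Hard Instances

For a signed measure $\omega$ on $[0,1]$, write $\omega_\ell=\int z^\ell\,d\omega$ and $|\omega|_\ell=\int z^\ell\,d|\omega|$.

**Lemma 10** *Let $K\ge2$ and $0<\lambda\le1/(100K^2)$. There is a finitely supported signed measure $\omega^\lambda=\langle\lambda\rangle+\rho$, with $\rho$ supported in $[K^{-2},1]$, such that:*

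*(i) $|\rho|_\ell\le\lambda^\ell/20$ for $0\le\ell\le3$;*

*(ii) $|\omega^\lambda|_\ell\le6\lambda^4$ for $\ell\ge4$;*

*(iii) $\omega^\lambda_\ell=0$ for $4\le\ell\le K+4$.*

**Proof** Let $\mathsf T$ be the Chebyshev polynomial of degree $K$, transplanted to $[K^{-2},1]$. Let $z_0,\dots,z_K$ be its extremal points, and $L_0,\dots,L_K$ their Lagrange basis polynomials.

The point $\lambda$ lies outside the interval, so the values $L_l(\lambda)$ alternate in sign, as do the values $\mathsf T(z_l)=\pm1$. Therefore

$$\sum_l|L_l(\lambda)|=|\mathsf T(\lambda)|\le|\mathsf T(0)|=\cosh\Big(K\log\frac{K+1}{K-1}\Big)<5.$$

Set $\rho=-\sum_l(\lambda/z_l)^4L_l(\lambda)\langle z_l\rangle$. Interpolating $z^{\ell-4}$ gives (iii). The bound $z_l\le1$ gives (ii). For $\ell\le3$ we have $|\rho|_\ell\le5\lambda^\ell(\lambda K^2)^{4-\ell}$, which gives (i). ∎

Put $\lambda=C_1\mu$, for a constant $C_1$ chosen below. In the two-sided case, take $K=\lceil2\log d_B\rceil$. For small $c$, Lemma 10 applies to both $\lambda$ and $2\lambda$. In the one-sided case, take $\omega^\lambda=\langle\lambda\rangle$ and $\omega^{2\lambda}=\langle2\lambda\rangle$. For small $c_2$ these satisfy (i) and (ii), and (iii) will not be needed.

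In (4), let $\omega=\omega^\lambda$ and $\vartheta=\omega_3/|\omega|_3$. By (i), $\vartheta\in[0.9,1]$. Let $\omega'$ be the linear combination of $\omega^\lambda$ and $\omega^{2\lambda}$ with

$$\omega'_2=2\vartheta\omega_2-\vartheta^2|\omega|_2,\qquad\omega'_3=\vartheta\omega_3.\tag{8}$$

Divide these two equations by $\lambda^2$ and $\lambda^3$. The entries of the resulting system are within $5\%$ of those of $\left(\begin{smallmatrix}1&4\\1&8\end{smallmatrix}\right)$, so its determinant exceeds $2$. The combination thus exists and has coefficients $O(1)$.

The tables $T_\pm$ are mixtures of two products. Indeed, with $h'=h\sqrt\vartheta$,

$$T_\pm=\tfrac12\big(T_{h+h',\,h\pm h'}+T_{h-h',\,h\mp h'}\big).$$

Put $r=N/M\le1$, $\Lambda=1+\iota+r\le3$ and $\kappa=\frac12\min\{1,M/d_B\}$. For each $z$, the measure $\Gamma$ has total mass zero. So the positive and negative parts of $e^{\Lambda z}\Gamma$ have the same mass, which is $O(1)$. Fix an absolute constant $c_1>0$ such that $c_1$ times this mass is at most $1/2$.

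Independently, each of the $n$ random strata receives a weight $z$ and a table.

1. **Dummy stratum.** With probability $\kappa$, take $z=1$ and a product table with uniform signs. The row distribution is $\frac12\mathrm{Unif}[d_A]+\frac12\langle i^*\rangle$, for a uniform $i^*$. The column distribution is defined in the same way, independently.
2. **Active stratum.** Draw $(z,T)$ from the sub-probability measure $c_1(e^{\Lambda z}\Gamma)^+$ if $X=1$, and from $c_1(e^{\Lambda z}\Gamma)^-$ if $X=0$.
3. **Empty stratum.** With the remaining probability, take $z=0$.

A random stratum has unnormalized mass $z/(20M)$, and the last stratum has unnormalized mass $1$. Let $Z\ge1$ be the total mass and $P$ the normalized distribution. For $X=0$, it is conditionally independent.

*Farness.* We have $\mathbb EZ\le1+n(\kappa+O(\lambda))/(20M)\le2$, provided that $C_1\varepsilon_0$ is small. Hence $Z\le200$ with probability at least $0.99$.

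For $X=1$ and large $n_0$, with probability at least $0.99$, at least $c_1n/2$ strata have type $(\lambda,T_-)$. On retained cells, $T_-$ differs from the product of its marginals by $\vartheta h^2/(4D)$, and both are at most $1/(2D)$. Each such table therefore has squared Hellinger distance $\Omega(1)$ from that product. It follows that

$$D_H^2(P,Q)\gtrsim n\lambda/M\gtrsim C_1\varepsilon.$$

We fix $C_1$ so that this distance is at least $\varepsilon$, and then fix $\varepsilon_0$. Farness in $\ell_1$ follows from (1).

*Poissonization.* We observe independent Poisson processes from the unnormalized measure. Their rates are $20N$ for triples, $20\iota M$ for pairs $(a,b)$, and $20M$ for pairs $(b,c)$. Since $Z\ge1$, with probability at least $0.99$ they supply all the i.i.d. samples that the tester needs. It remains to show that these processes are indistinguishable.

### C.2. Cancelling Terms

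The data of a stratum consist of $k$ triples, $m$ pairs $(a,b)$ and $m'$ pairs $(b,c)$. Let $\ell=k+m+m'$. As a reference measure, give the counts mass $r^k\iota^m/(k!\,m!\,m'!)$ and make all symbols uniform.

A stratum of weight $z$ with table $T(s,t,y)$ then has density $e^{-\Lambda z}z^\ell\,\Phi(s,t,y)$, where

$$\Phi=\mathbb E_{u,v}\Big[\prod_{\text{triples}}(1+su_i\sigma+tv_j\tau+yu_iv_j\sigma\tau)\prod_{\text{pairs }(a,b)}(1+su_i\sigma)\prod_{\text{pairs }(b,c)}(1+tv_j\tau)\Big].$$

The dummy and empty parts of the two priors agree. So the two densities differ by $c_1f$, where $f=\int z^\ell\,\Phi\,d\Gamma$.

Let $\mathcal E$ be the event that the data of the stratum contain a repeated row and a repeated column.

**Lemma 11** *We have $f=0$ in each of the following cases:*

*(i) $\mathcal E$ fails;*

*(ii) $\ell\le3$;*

*(iii) $k\le1$, and either $\iota=0$ or $\ell\le K+4$.*

*In all other cases, $|f|\lesssim2^\ell\lambda^4$.*

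**Proof** Consider a monomial $s^{n_1}t^{n_2}y^{n_3}$ of $\Phi$. It has total degree at most $\ell$, and $n_3\le k$. By the symmetries $u\mapsto-u$ and $v\mapsto-v$, both $n_1+n_3$ and $n_2+n_3$ are even. By (4), its integral against $z^\ell\,d\Gamma$ is $h^{n_1+n_2+2n_3}$ times

$$\omega^+_\ell(1-\vartheta)^{n_3}+\omega^-_\ell(1+\vartheta)^{n_3}-|\omega|_\ell+\omega'_\ell\,\mathbb 1[n_1+n_3>0,\ n_2+n_3>0].\tag{9}$$

This vanishes if $n_1+n_3=0$ or $n_2+n_3=0$. For every other monomial, the coefficient is a sum of averages of nonempty products of the $u_i$ and of the $v_j$. These averages vanish unless $\mathcal E$ holds. This proves (i).

Among the other monomials, only $y^2$ and $sty$ have degree at most three. For $y^2$, (9) equals

$$-2\vartheta\omega_\ell+\vartheta^2|\omega|_\ell+\omega'_\ell.$$

This is zero for $\ell=2,3$, by (8) and $\vartheta|\omega|_3=\omega_3$. For $sty$ and $\ell=3$, (9) equals $-\vartheta\omega_3+\omega'_3=0$. This proves (ii).

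Now let $k\le1$. If $\iota=0$, at most one row is observed, so $\mathcal E$ fails. If $\iota=1$, then $n_3\le1$, and for the remaining monomials (9) equals $-n_3\vartheta\omega_\ell+\omega'_\ell$. This vanishes for $4\le\ell\le K+4$ by Lemma 10(iii), which proves (iii).

Finally, $0\le\Phi\le2^\ell$ on the support of $\Gamma$, and $|\omega|_\ell,|\omega'|_\ell\lesssim\lambda^4$ for $\ell\ge4$. ∎

### C.3. Bounding of Non-Cancelling Terms

Suppose that $\mathcal E$ holds. With probability at least $1/d_A$, the heavy row of a dummy is a repeated row of the data. In that case the observed rows have density at least $d_A^22^{-\ell}$. The same holds for columns. So on $\mathcal E$, the null density is at least $\kappa e^{-3}D4^{-\ell}$.

Given the counts, $\mathcal E$ has reference probability at most $\ell^4/D$. By Lemma 11, the $\chi^2$-divergence of one stratum satisfies

$$\chi_b^2\lesssim\frac{\lambda^8}{\kappa D^2}\sum\frac{r^k\iota^m\,16^\ell\ell^4}{k!\,m!\,m'!}\lesssim\frac{\lambda^8}{\kappa D^2}\big(r^2+\iota e^{-K}\big).$$

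The sum runs over counts with $k\ge2$ and, if $\iota=1$, also over counts with $\ell>K+4$. For the first group we used $r^k\le r^2$. For the second we used $1\le e^{\ell-K}$ and the convergence of $\sum_\ell(48e)^\ell\ell^4/\ell!$.

Summed over the strata, the first term is

$$\frac{n\lambda^8r^2}{\kappa D^2}\asymp\frac{N^2M^6\varepsilon^8}{d_B^6D^2\min\{d_B,M\}}=\frac{N^2}{R_4^2}.$$

Since $\kappa\ge\mu/2$ and $\lambda\le1$, the second term sums to $O(ne^{-K})=O(1/d_B)$.

Both terms are small if $N\le cR_4$ and $n_0$ is large. The strata are independent, so the total $\chi^2$-divergence is at most $\exp(\sum_b\chi_b^2)-1$, which is also small. This proves Result 1(c). ∎

## Appendix D. Upper Bound Proof

By symmetry, assume $M=M_C$. An infinite budget may be replaced by a sufficiently large finite one.

Keep one third of the triples, and turn the other two thirds into pairs of the two kinds. Now scale $N,M_A,M_C$ by a common small constant. By Markov's inequality, with failure probability $0.01$ we can then draw any fixed number of independent Poisson batches, with rates at most $N$, $M_A$ and $M_C$ for the three kinds of samples. The scaling affects only the constant $C$.

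For $Y\sim\mathsf{Poi}(\lambda)$, we will use

$$\mathbb E\frac1{1+Y}\le\min\Big\{1,\frac1\lambda\Big\},\qquad\mathbb E\frac1{(1+Y)^2}\le\min\Big\{\frac1\lambda,\frac2{\lambda^2}\Big\}.\tag{10}$$

### D.1. A Weighted Test

Let $\varphi_b=\min\{1,Mp_b\}$. For weights $W_x\in[0,1]$, indexed by cells $x=(a,b,c)$, define

$$S(W)=N^2\sum_xW_x\varphi_b^2\delta_x^2,\qquad V(W)=N^2\sum_xW_x^2\varphi_b^2q_x^2.$$

**Lemma 12** *There is an absolute constant $C_2$ and a test, depending on $W$ and a threshold $T$, with the following guarantee whenever $T\ge C_2(1+\sqrt{V(W)})$. With probability at least $0.99$, it accepts if $P=Q$ and rejects if $S(W)\ge T$.*

**Proof** Draw triples at rate $N$ and pairs $(b,c')$ at rate $M$. Suppose that stratum $b$ receives $k$ triples and $m$ pairs. Match the first $t_b=\min\{k,m\}$ of each. For every match, add $1$ to $Y_{(a,b,c)}$ and subtract $1$ from $Y_{(a,b,c')}$.

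We first show that $\bar t_b=\mathbb Et_b$ satisfies

$$Np_b\varphi_b/6\le\bar t_b\le Np_b\varphi_b,\qquad\operatorname{Var}t_b\le2\bar t_b.\tag{11}$$

The upper bound follows from $t_b\le k\mathbb 1[m\ge1]$. For the lower bound, let $\lambda=Np_b$. If $\lambda\le2$, then $\bar t_b\ge\Pr[k\ge1]\Pr[m\ge1]\ge(\lambda/3)(\varphi_b/2)$. If $\lambda>2$, let $k'$ be an independent copy of $k$. Since $M\ge N$,

$$\bar t_b\ge\mathbb E\min\{k,k'\}\ge\lambda-\tfrac12\sqrt{2\lambda}\ge\lambda/2.$$

For the variance, use the Poisson–Poincaré inequality: for independent $Y_i\sim\mathsf{Poi}(\lambda_i)$, one has $\operatorname{Var}f(Y)\le\sum_i\lambda_i\,\mathbb E(f(Y+\mathbf e_i)-f(Y))^2$. It gives

$$\operatorname{Var}t_b\le Np_b\Pr[k<m]+Mp_b\Pr[m<k]=\mathbb E\big[k\mathbb 1[k\le m]\big]+\mathbb E\big[m\mathbb 1[m\le k]\big]\le2\bar t_b.$$

The vector $Y$ has mean $\nu_x=\bar t_b\delta_x/p_b$, and its strata are independent. For a test vector $g$, one match contributes $g_{abc}-g_{abc'}$, whose square is at most $2g_{abc}^2+2g_{abc'}^2$. By (11) and the variance formula for random sums, the covariance matrix of $Y$ satisfies

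$$\Sigma\preceq4\operatorname{diag}(s),\qquad s_x=\bar t_b(p_x+q_x)/p_b.$$

Let $Y'$ be an independent copy of $Y$, and put $Z=\sum_xW_xY_xY'_x$. Its mean $E=\sum_xW_x\nu_x^2$ is zero if $P=Q$, and is always at least $S(W)/36$.

View $W$ as a diagonal matrix. Since $W_x\le1$, we have $\|Ws\|_2\le2\sqrt{V(W)}+\sqrt E$. Moreover,

$$\operatorname{Var}Z=\operatorname{tr}(W\Sigma W\Sigma)+2\nu^{\mathsf T}W\Sigma W\nu\le16\|Ws\|_2^2+8E\|Ws\|_2.$$

Reject if $Z\ge T/72$. For large $C_2$, Chebyshev's inequality gives both guarantees. ∎

We compute the weights from fresh, mutually independent batches. For any fixed numbers $g_x\ge0$, the Cauchy–Schwarz and Markov inequalities show that, with probability at least $0.98$,

$$V(W)\le100\,\mathbb EV(W),\qquad S(W)\ge\frac{N^2\big(\sum_xg_x\varphi_b|\delta_x|\big)^2}{100\sum_xg_x^2\,\mathbb E[1/W_x]}.\tag{12}$$

Call a stratum *small* if $Mp_b<1$, and *large* otherwise. Measure the discrepancy of a cell by $|\delta_x|$ if $w=1$, and by $\delta_x^2/(p_x+q_x)$ if $w<1$. By (1), the total discrepancy of an $\varepsilon$-far distribution is at least $\varepsilon$. So either the small or the large strata carry at least $\varepsilon/2$. We run one test for each possibility, and reject if either test does.

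### D.2. Small Strata

Small strata carry discrepancy at most $2d_B/M$, so we run this test only if $\mu\le4$.

Take counts $X_b\sim\mathsf{Poi}(Mp_b)$ and weights $W_x=1/(1+X_b)$. By (10) and $\sum_{a,c}q_x^2\le p_b^2$,

$$\mathbb EV(W)\le\frac{2N^2}{M^2}\sum_b\varphi_b^2\le\frac{2N^2}{M^2}\min\{d_B,M\}.$$

Suppose that the small strata carry discrepancy at least $\varepsilon/2$, and let $g$ be their indicator. Put $\varepsilon_b=\sum_{a,c}|\delta_x|\le2p_b$. Then

$$\sum_xg_x\varphi_b|\delta_x|\ge\frac M2\sum_{b\text{ small}}\varepsilon_b^2\ge\frac{M\varepsilon^2}{8d_B},\qquad\sum_xg_x^2\,\mathbb E[1/W_x]\le2d_BD.$$

Hence (12) gives $S(W)\ge T$ for a threshold $T\asymp N^2M^2\varepsilon^4/(d_B^3D)$.

If $N\ge CR_4$, then $T\gtrsim C\sqrt{V(W)}$. Also $T\gtrsim C^2D\min\{1,M/d_B\}/\mu^4\gtrsim C^2$, because $M/d_B\ge\mu$ and $\mu\le4$. So Lemma 12 applies.

### D.3. Large Strata

On large strata, $\varphi_b=1$. For rates $L,L_A,L_C$ given below, take independent counts

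$$s_b\sim1+\mathsf{Poi}(Lp_b),\qquad X_{ab}\sim\mathsf{Poi}(L_Ap_{ab}),\qquad X_{bc}\sim\mathsf{Poi}(L_Cp_{bc}).$$

In both cases below, the threshold is $T\asymp N^2\varepsilon^2/(d_BD)$. If $N\ge CR_2$, then $T\gtrsim C^2$ by Lemma 6.

**The case $w=1$.** Let $L=\min\{d_B,M\}$, $L_A=\min\{M_A,d_Ad_B\}$ and $L_C=\min\{M_C,d_Bd_C\}$. Then $L_A\le d_AL$ and $L_C\le d_CL$. Set

$$W_x=\frac{s_b}{(s_b+X_{ab})(s_b+X_{bc})}.$$

Expanding $1/W_x$ and using (10),

$$\sum_x\mathbb E[1/W_x]\le D(d_B+L)+d_CL_A+d_AL_C+\frac{L_AL_C}{L}\le5d_BD.$$

Let $g$ be the indicator of the large strata. If they carry discrepancy at least $\varepsilon/2$, then (12) gives $S(W)\ge T$.

For the variance, (10) gives

$$\sum_ap_{ab}^2\,\mathbb E\big[(s_b+X_{ab})^{-2}\mid s_b\big]\le\frac{p_b}{s_b}\min\Big\{\frac{p_b}{s_b},\frac1{L_A}\Big\},$$

and similarly for $C$. Since $q_x=p_{ab}p_{bc}/p_b$,

$$\frac{\mathbb EV(W)}{N^2}\le\mathbb E\sum_b\min\Big\{\frac{p_b}{s_b},\frac1{L_A}\Big\}\min\Big\{\frac{p_b}{s_b},\frac1{L_C}\Big\}\le\min\Big\{\frac1L,\frac1{L_A},\frac1{L_C},\frac{d_B}{L_AL_C}\Big\}\le\frac1{LF_AF_C}.$$

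In the last step, we used that $F_A>1$ implies $L=d_B$ and $L_A=d_BF_A$, and likewise for $C$. Lemma 12 thus applies once $N$ exceeds a large constant times

$$\frac{d_BD}{\varepsilon^2\sqrt{LF_AF_C}}.\tag{13}$$

If $M\ge d_B$, this equals $R_2$. If $M<d_B$, it equals $d_BD/(\varepsilon^2\sqrt M)\le R_4$.

**The case $w<1$.** Here $w\ge\max\{w^*,\varepsilon\}$, $F_AF_C=D$ and $R_2=w\sqrt{d_BD}/\varepsilon^2$. Let $L=d_B/w$, $L_A=d_AL\le M_A$ and $L_C=d_CL\le M_C$. Define the weights by

$$\frac1{W_x}=1+\frac{(1+X_{ab})(1+X_{bc})}{s_b}.$$

By (10), $\mathbb E[1/W_x]\le2+d_AP(a|b)+d_CP(c|b)+LDq_x$.

Let $g_x=|\delta_x|/(p_x+q_x)$ on large strata, and $g_x=0$ elsewhere. Put $H=\sum_xg_x|\delta_x|$. Since $g_x\le1$ and $\sum_xg_x^2q_x\le H$,

$$\sum_xg_x^2\,\mathbb E[1/W_x]\le d_BD\,(4+H/w).$$

If $H\ge\varepsilon/2$, then $H^2/(4+H/w)\ge\varepsilon^2/18$, and (12) gives $S(W)\ge T$.

For the variance, put $y=Lp_b$. By (10),

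$$\sum_ap_{ab}^2\,\mathbb E(1+X_{ab})^{-2}\le\frac{p_b}{L_A}\min\{1,2/y\},$$

and similarly for $C$. Also $\mathbb Es_b^2=1+3y+y^2$. Hence

$$\sum_{a,c}q_x^2\,\mathbb EW_x^2\le\frac{(1+3y+y^2)\min\{1,2/y\}^2}{L_AL_C}\le\frac{11}{L^2D}.$$

So $\mathbb EV(W)\le11N^2w^2/(d_BD)$. If $N\ge CR_2$, then $T\gtrsim C\sqrt{V(W)}$, and Lemma 12 applies.

All bounds on $\mathbb EV(W)$ hold for every $P$, and the failure probabilities add up to less than $0.1$. This proves Result 1(a). ∎

## Appendix E. Proof of Proposition 4

By (1), it suffices to treat the $\ell_1$ distance. Let $N$ be a large absolute constant times $\sqrt{gd_B}/\varepsilon^2$. Poissonize as in Appendix D, with a common rate $M\asymp d_B/g$, $M<d_B$, for both kinds of pairs. For large $d_B$, we have $r=N/M\le1$.

By (13), the test of Section D.3 handles the large strata. It remains to handle the small ones. For each stratum, put

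$$z=Mp_b,\quad s=MP_{AB}(1,b),\quad t=MP_{BC}(b,1),\quad y=MP(1,b,1),\quad\psi=st/z,$$

with $\psi=0$ at $z=0$. Define

$$\Xi=\sum_be^{-z}(y-\psi)^2.$$

If $P=Q$, then $\Xi=0$. In a $2\times2$ table, all four values $|\delta_x|$ equal $|y-\psi|/M$. So if the small strata carry discrepancy at least $\varepsilon/2$, the Cauchy–Schwarz inequality gives

$$\Xi\ge T:=\frac{M^2\varepsilon^2}{64e\,d_B}\asymp\frac{d_B\varepsilon^2}{g^2}.$$

We estimate $\Xi$ to within $T/3$ by expanding the square.

*The term $y^2$.* Take independent counts $k_b\sim\mathsf{Poi}(ry)$ and $X_b\sim\mathsf{Poi}(z)$. The statistic

$$\sum_b\mathbb 1[X_b=0]\,k_b(k_b-1)/r^2$$

has mean $\sum_be^{-z}y^2$. Since $y\le z$, its variance is at most

$$\sum_be^{-z}\big(2y^2/r^2+4y^3/r+y^4\big)\lesssim M/r^2.$$

By the choice of $N$, its standard deviation is an arbitrarily small constant times $T$.

*The terms $y\psi$ and $\psi^2$.* The functions $e^{-z}\psi$ and $e^{-z}\psi^2$ are continuous on the cone $\{0\le s,t\le z\}$ and vanish at infinity. Functions of the form $e^{-3z}\,\mathrm{poly}(z,s,t)$ are uniformly dense among such functions. Indeed, suppose a finite signed measure $\pi$ annihilates all of them. Then $e^{-3z}\pi$ has exponential moments and all its moments vanish, so $\pi=0$.

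Three independent batches of pairs give independent Poisson counts with means $z$, $(s,z-s)$ and $(t,z-t)$. These counts equal $i$, $(j,0)$ and $(l,0)$ with probability $e^{-3z}z^is^jt^l/(i!\,j!\,l!)$. So for every $\zeta>0$, there are finitely supported functions $f_1,f_2$ of the counts whose expectations approximate $e^{-z}\psi$ and $e^{-z}\psi^2$ uniformly within $\zeta$.

Estimate the two remaining terms by $\sum_b(f_2-2f_1k_b/r)$, where $f_1$ and $f_2$ are evaluated on the counts of stratum $b$. The bias is at most $\zeta(d_B+2M)$. This is below $T/10$ if $\zeta$ is a small multiple of $\varepsilon^2/g^2$. For fixed $g$ and $\varepsilon$, the variance is $O_\zeta(d_B/r)=O_{g,\varepsilon}(d_B^{3/2})=o(T^2)$.

For large $d_B$, Chebyshev's inequality now gives an estimate of $\Xi$ within $T/3$ with probability at least $0.9$. We reject if this estimate exceeds $T/2$ or if the test for large strata rejects. ∎
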